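# Inconsistency of pointwise projector averaging in gradient-based kernel dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how far the consistency of gradient-based kernel dimension reduction (gKDR) extends to its variant gKDR-v. Fukumizu and Leng proposed the variant for extracting $d$ directions from $m$ inputs when there are only $L$ classes. Let $2\le L\le d<m$, and let one eigenprojector be computed at each data point. For Matérn kernels of integer Sobolev order, with regularization that vanishes slowly enough for estimating gradients, the local subspaces acquire the gradient of the input density, whatever the labels are. We deduce that for **every** smooth input density with almost surely nonzero gradient, there is a logistic model on which the asymptotic error exceeds $44^\circ$. For the Gaussian kernel with at most polynomially small regularization, bounded spherically symmetric inputs, two concentric classes and $d>m/2$, the method selects all the irrelevant directions. In the Matérn setting with analytic class probabilities, pooling $d$ points for each projector restores consistency, and no smaller number does so in general.

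## 1 Introduction

In classification with many inputs, the label often depends on a few linear features. Let $X\in\mathbb R^m$ and $Y\in\{1,\dots,L\}$, and let $\Pi_S$ be the orthogonal projector onto a subspace $S$. The effective dimension reduction (EDR) space is the smallest $S$ with

$$Y\perp\!\!\!\perp X\mid \Pi_SX. \tag{1}$$

Its dimension $d$ is assumed known. Sliced inverse regression [10] finds at most $L-1$ directions, so the case $d\ge L$ needs other methods.

One approach uses the gradients of the class probabilities, which lie in $S$ [6, 13]. The gKDR method of Fukumizu and Leng [4] (see also [5]) estimates a local gradient outer product $M(x)$ by a kernel estimator $\widehat M_n(x)$ and averages it over the data. They prove that the local and averaged matrices converge, under a range condition on the covariance operator. Later work on gradient outer products, such as [16, 18], also studies averaged matrices.

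Because $\widehat M_n(x)$ has rank at most $L$, a variant called gKDR-v is recommended in [4] for problems with few classes. It averages the eigenprojectors of the local matrices, either point by point or, to save computation, block by block. No theorem is given for it there, and we know of none since.

The closest earlier result is by Fan, Wang, Wang and Zhu [3], who show that averaging sample eigenprojectors in distributed PCA preserves the eigenvectors under a symmetry condition and can be biased without it. That bias does not arise for exact gradients, since the range of every $M(x)$ lies in $S$. The failure studied here comes from the regularization, and it occurs even for spherically symmetric inputs.

We show that the consistency theory of [4] cannot be extended to pointwise gKDR-v when $d\ge L$. The class probabilities sum to one, but their ridge estimates do not. The discrepancy gives $\widehat M_n(x)$ an extra eigenvalue that tends to zero, and the projector gives its eigenvector full weight. For Matérn kernels we identify this direction and prove that no smooth input density with almost surely nonzero gradient makes it harmless (Theorems 1–3). We then find the block size needed to remove the effect (Theorem 4). For the Gaussian kernel used in [4], we give a symmetric example with the largest possible error (Theorem 6). These theorems hold uniformly over the stated ranges of tuning parameters, and so cover cross-validation within those ranges.

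## 2 Projector averaging in gradient-based kernel dimension reduction

The range of a matrix is denoted by $\mathcal R(\cdot)$, the Euclidean and operator norms by $\|\cdot\|$, and the mean over an i.i.d. sample $(X_i,Y_i)_{i\le n}$ by $E_n$. For subspaces of equal dimension, $\|\Pi_S-\Pi_{S'}\|$ is the sine of the largest principal angle. It equals the largest distance from a unit vector of either subspace to the other.

### 2.1 Gradient of the class probabilities

Let $p$ be the density of $X$ and $f_l(x)=\Pr(Y=l\mid X=x)$. Fix an integer $s>m/2+1$. We use the following condition.

**(R)** There is an open set $\Omega$ of probability one on which $p>0$ and $p,f_1,\dots,f_L$ are of class $C^s$. Each $f_l$ is a function of $\Pi_Sx$, and the vectors $\nabla f_l(x)$, $x\in\Omega$, $l\le L$, span $S$.

Under (R), $S$ is the EDR space. We assume throughout that the output kernel matrix $\Gamma=(k_{\mathcal Y}(l,l'))_{l,l'\le L}$ is nonsingular. This holds for a Gaussian kernel on distinct class codes, as in [4]. With $J=(\nabla f_1,\dots,\nabla f_L)$, the local matrix is $M(x)=J(x)\Gamma J(x)^T$. Its range lies in $S$, and its rank is at most $L-1$ because $\sum_lf_l=1$.

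### 2.2 Kernel estimator for the class probabilities

Let $\mathcal H$ be the reproducing kernel Hilbert space of the input kernel, and let $\hat f_l$ minimize

$$E_n\bigl(1_{Y=l}-f(X)\bigr)^2+\varepsilon\|f\|_{\mathcal H}^2 .$$

With $\hat J=(\nabla\hat f_1,\dots,\nabla\hat f_L)$ and the uncentered Gram matrices $G_X,G_Y$, the estimator of [4] is

$$\widehat M_n(x)=\nabla\mathbf k_X(x)^T(G_X+n\varepsilon I)^{-1}G_Y(G_X+n\varepsilon I)^{-1}\nabla \mathbf k_X(x)=\hat J(x)\Gamma\hat J(x)^T .$$

Define the rescaled discrepancy

$$\hat w=\varepsilon^{-1}\Bigl(1-\sum_l\hat f_l\Bigr).$$

The sum $\sum_l\hat f_l$ is the ridge fit to the constant $1$, so $\hat w$ does not depend on the labels. We have exactly

$$\mathcal R(\widehat M_n(x))=\operatorname{span}\{\nabla\hat f_1(x),\dots,\nabla\hat f_{L-1}(x),\nabla\hat w(x)\}. \tag{2}$$

By the *Matérn kernel* with bandwidth $\sigma$ we mean the kernel of the Sobolev space $H^s(\mathbb R^m)$ with inner product

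$$a(f,g)=\sum_{j=0}^s\binom sj\sigma^{2j}\int\nabla^jf\cdot\nabla^jg\,dx .$$

Other normalizations only rescale $\varepsilon$. Put $h=\varepsilon^{1/(2s)}$, fix $0<\sigma_-\le\sigma_+$, and let

$$\mathcal T_n=\{(\sigma,\varepsilon):\ \sigma_-\le\sigma\le\sigma_+,\ \ \underline h_n\le h\le\bar h_n\},\qquad \bar h_n\to0,\quad \frac{n\underline h_n^{m+2}}{\log n}\to\infty .$$

This allows all the choices $n^{-1/2}\le\varepsilon\le n^{-1/3}$ in the theory of [4]. The variance of a derivative estimate has order $(nh^{m+2})^{-1}$ in standard settings [17], so the lower limit is the natural one up to the logarithm.

**Theorem 1.** *Assume (R) and use the Matérn kernel. For each compact $K\subset\Omega$ there is a constant $C$ such that, with probability tending to one, for all $(\sigma,\varepsilon)\in\mathcal T_n$ and $x\in K$,*

$$\max_l\|\nabla\hat f_l(x)-\nabla f_l(x)\|+\|\nabla\hat w(x)-\nabla(1/p)(x)\|\le C\Bigl(h^{s-1}+\sqrt{\tfrac{\log n}{nh^{m+2}}}\Bigr).$$

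Appendix A contains the proof. In particular $\widehat M_n(x)\to M(x)$, without a range condition. The essential assertion is the one for $\hat w$, which holds after division by $\varepsilon$.

The local behavior of spline smoothers is classical [11, 14], and our proof uses exponential weights in the manner of Agmon [1]. Formally, $\hat w$ is the least-squares density ratio estimator of [7] with Lebesgue measure as numerator. A related link between leverage scores and the density appears in [12].

### 2.3 Limit of the averaged projectors

#### 2.3.1 Algorithm

Fix a block size $b$ and divide the sample into consecutive blocks of $b$ points, ignoring any remainder. For a block $T$, let $\widehat\Pi_T$ project onto the $d$ leading eigenvectors of $\sum_{i\in T}\widehat M_n(X_i)$, omitting those with eigenvalue zero. Let $\widehat P_n$ be the average of these projectors. The gKDR-v estimate $\widehat S_n$ is spanned by $d$ leading eigenvectors of $\widehat P_n$. Ties are broken arbitrarily.

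We call the case $b=1$ *pointwise gKDR-v*. For $d\ge L$, its local projector $\widehat\Pi(x)$ is the projector onto the space (2).

The treatment of zero eigenvalues is not specified in [4]. It plays no role when $d=L$ and $\widehat M_n(x)$ has rank $L$. For $d>L$, adding uniformly random null vectors to a rank-$L$ projector gives $\widehat\Pi+\frac{d-L}{m-L}(I-\widehat\Pi)$ on average, which preserves the limiting eigenvectors and their order.

#### 2.3.2 Discussion

Put $p_l=pf_l$, the joint density of $X$ and class $l$. Theorem 1 shows that the vectors in (2) converge to vectors spanning

$$\operatorname{span}\{\nabla f_1,\dots,\nabla f_{L-1},\nabla p\}=\operatorname{span}\{\nabla p_1,\dots,\nabla p_L\}. \tag{3}$$

Let $\Pi_*(x)$ project onto this space. The local matrix thus estimates gradients of the *conditional probabilities*, whereas its range estimates the span of the gradients of the *joint densities*. The model (1) places no restriction on $\nabla p$.

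#### 2.3.3 Theoretical analysis of gKDR-v

Theorems 2–4 concern the Matérn kernel. Their limits hold in probability, uniformly over $\mathcal T_n$.

**Theorem 2.** *Assume (R) and $d\ge L$. If $\nabla p_1(X),\dots,\nabla p_L(X)$ are almost surely linearly independent, then pointwise gKDR-v satisfies $\widehat P_n\to P_*:=E[\Pi_*(X)]$.*

*Proof.* Let $K\subset\Omega$ be any compact set on which the space (3) has dimension $L$. The least singular value of $(\nabla f_1,\dots,\nabla f_{L-1},\nabla(1/p))$ is bounded below on $K$. By (2) and Theorem 1,

$$\sup_{\mathcal T_n}\ \sup_{x\in K}\|\widehat\Pi(x)-\Pi_*(x)\|\to0\quad\text{in probability}. \tag{4}$$

Under the hypothesis, $K$ can have probability arbitrarily close to one. Projectors are bounded, so the law of large numbers completes the proof. ∎

One might hope that the extra direction averages out for suitable inputs, such as spherical ones. Our main theorem excludes this, with a lower bound that does not depend on the input density.

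**Theorem 3.** *Let $2\le L\le d<m$ and $0<\gamma<1/\sqrt2$. Let $p$ be any density that is positive and $C^s$ on an open set of probability one, with $\nabla p(X)\ne0$ almost surely. There are polynomials $q_1,\dots,q_L$ such that the model $f_l=e^{q_l}/\sum_je^{q_j}$ satisfies (R) with $\dim S=d$, and pointwise gKDR-v satisfies*

$$\inf_{(\sigma,\varepsilon)\in\mathcal T_n}\|\Pi_{\widehat S_n}-\Pi_S\|\ge\gamma$$

*with probability tending to one.*

The proof is in Appendix B. The models it constructs may have directions of very unequal strength. Section 3.1 shows that failure also occurs when all directions are equally strong.

The blocks were introduced in [4] for computational reasons, but their size also decides consistency.

**Theorem 4.** *(i) If (R) holds, the $f_l$ are real analytic on $\mathbb R^m$, and $b\ge d$, then $\widehat P_n\to\Pi_S$, and hence $\Pi_{\widehat S_n}\to\Pi_S$.*

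*(ii) Let $1\le b<d$, $m=d+1$, $L=2$, $X\sim N(0,I)$, and $\log(f_1/f_2)=\|\Pi_Sx\|^2-d$. Then $\|\Pi_{\widehat S_n}-\Pi_S\|\to1$.*

For comparison, we record a routine consistency statement for the original gKDR, which uses $\tilde M_n=E_n\widehat M_n(X)$.

**Proposition 5.** *Assume (R) with $\Omega$ bounded. Fix $\sigma$, and let $n^{-1/2}\le\varepsilon_n\to0$. Suppose that either the kernel is Matérn and the $f_l$ extend to $C^s(\mathbb R^m)$, or the kernel is Gaussian and the $f_l$ are polynomials on $\Omega$. Then $\tilde M_n\to E[M(X)]$ in probability, and this limit has range $S$.*

Both results are proved in Appendix D. Proposition 5 holds for every $d$, even with two classes. The rank bound that motivates gKDR-v in [4] applies to each $\widehat M_n(x)$, but not to their average.

## 3 Examples

### 3.1 Concentric classes

Take the normal inputs and logistic model of Theorem 4(ii), now with any $2\le d<m$. The space (3) is spanned by $\Pi_Sx$ and $\Pi_{S^\perp}x$, so Theorem 2 gives

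$$P_*=\frac1d\,\Pi_S+\frac1{m-d}\,\Pi_{S^\perp}. \tag{5}$$

The same limit arises for the Gaussian kernel $\exp(-\|x-x'\|^2/2\sigma^2)$, with no smoothness assumption on the distribution.

**Theorem 6.** *Let $X$ have a spherically symmetric density with bounded support. Let $L=2$ and $2\le d=\dim S<m$. Suppose $f_1$ is a measurable function of $\|\Pi_Sx\|$ that is not almost surely constant. Then for each $\alpha>0$, pointwise gKDR-v with the Gaussian kernel satisfies*

$$\widehat P_n\to\frac1d\,\Pi_S+\frac1{m-d}\,\Pi_{S^\perp}$$

*in probability, uniformly over $\sigma_-\le\sigma\le\sigma_+$ and $n^{-\alpha}\le\varepsilon\le1$.*

The proof is in Appendix C. If $d>m/2$, the matrix (5) ranks every irrelevant direction above every relevant one. Then $\widehat S_n$ asymptotically contains $S^\perp$, and

$$\|\Pi_S(I-\Pi_{\widehat S_n})\|_F^2\to m-d .$$

This is the maximum over all $d$-dimensional subspaces, so the error measure of [4] tends to its worst value.

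For instance, let $X$ be uniform on the unit ball of $\mathbb R^3$ and $f_1(x)=x_1^2+x_2^2$. By Proposition 5, gKDR finds the $(x_1,x_2)$-plane. With the same kernel and tuning, $\widehat P_n\to\operatorname{diag}(\frac12,\frac12,1)$, and the first direction returned by pointwise gKDR-v tends to the $x_3$-axis.

### 3.2 An irrelevant variable

Let $(X',Y)$ be any binary problem satisfying (R), with $d\ge2$ and $\nabla f_1(X')\ne0$ almost surely. Append an independent coordinate $\tau Z$, where $Z\sim N(0,1)$, and use the Matérn kernel. The last coordinate of $\nabla\log p$ is $-Z/\tau$, so Theorem 2 applies. By dominated convergence, as $\tau\to0$,

$$P_*\to\begin{pmatrix}E[uu^T]&0\\0&1\end{pmatrix},\qquad u=\frac{\nabla f_1(X')}{\|\nabla f_1(X')\|}.$$

The upper block has trace one and rank $d\ge2$, so its norm is less than one. For small $\tau$, the first direction found by pointwise gKDR-v is therefore asymptotically close to the appended noise variable, however large $m$ is.

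## 4 Concluding remarks

Convergence of the local gKDR matrices does not carry over to their averaged projectors. With Matérn kernels and $L\le d<m$, pointwise averaging fails on some logistic model for every smooth input density with almost surely nonzero gradient.

There are simple remedies. One can average the matrices or use blocks of at least $d$ points, under the conditions of Proposition 5 and Theorem 4. Alternatively, if $M(X)$ has rank $L-1$ almost surely, one can keep only $L-1$ local eigenvectors. Theorem 1 then gives the limit $E[\Pi_{\mathcal R(M(X))}]$, whose range is $S$.

We have not treated continuous outputs, or locally constant densities with Matérn kernels. It also remains open whether Theorem 3 holds for the Gaussian kernel, and whether $1/\sqrt2$ can be replaced by $1$.

## Appendix A. Proof of Theorem 1

In the appendices, $c$ and $C$ denote positive constants independent of $n,\sigma,\varepsilon$.

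**Equations.** Put $\mathcal B(g,\varphi)=\varepsilon a(g,\varphi)+E_n[g\varphi]$, for $g$ locally in $H^s$ and $\varphi\in H^s$ of compact support. The normal equations are $\mathcal B(\hat f_l,\varphi)=E_n[1_{Y=l}\varphi]$. Summing them and using $a(1,\varphi)=\int\varphi$ gives $\mathcal B(\hat w,\varphi)=\int\varphi$.

Let $(\hat u,u,\zeta)$ be either $(\hat f_l,\ f_l,\ 1_{Y=l}-f_l(X))$ or $(\hat w,\ 1/p,\ -1/p(X))$. In both cases $g=\hat u-u$ satisfies, for $\varphi$ compactly supported in $\Omega$,

$$\mathcal B(g,\varphi)=-\varepsilon a(u,\varphi)+(E_n-E)[\zeta\varphi]. \tag{6}$$

Write $K_\rho$ for the closed $\rho$-neighborhood of $K$, and choose $\rho$ with $K_{3\rho}\subset\Omega$. Comparing the ridge objective at $\hat f_l$ and at zero gives $\|\hat f_l\|_{\mathcal H}\le\varepsilon^{-1/2}$. Hence

$$\|g\|_{H^s(K_{2\rho})}\le C\varepsilon^{-3/2}. \tag{7}$$

**Concentration.** Round $h$ down to a power of two, which affects only constants. Consider the dyadic cubes $Q$ of side $h$ that meet $K_{2\rho}$. For large $n$ they lie in $K_{3\rho}$, and their total number over all admissible $h$ is at most $n$. Define

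$$|\varphi|_Q^2=h^{-m}\sum_{j\le s}h^{2j}\int_Q\|\nabla^j\varphi\|^2,\qquad \|\varphi\|_h^2=h^m\sum_Q|\varphi|_Q^2 .$$

After rescaling to the unit cube, the Sobolev embedding and the algebra property of $H^s$ give

$$\sup_Q\bigl(|\varphi|+h\|\nabla\varphi\|\bigr)\le C|\varphi|_Q,\qquad|\varphi^2|_Q\le C|\varphi|_Q^2. \tag{8}$$

We use Bernstein's inequality in Hilbert space [15, Lemma 2]: if $\|Z\|\le B$ and $E\|Z\|^2\le v$, then $\|(E_n-E)Z\|\le2Bt/n+\sqrt{2vt/n}$ with probability at least $1-2e^{-t}$.

Apply it to the random functional $\varphi\mapsto1_Q(X)\zeta\varphi(X)$, in the dual norm of $|\cdot|_Q$. Here $B\le C$ and $v\le Ch^m$, and we take $t=2\log n$. By a union bound, with probability tending to one,

$$|(E_n-E)[1_Q\zeta\varphi]|\le C\delta h^m|\varphi|_Q,\qquad\delta=\sqrt{\frac{\log n}{nh^m}}, \tag{9}$$

for all $h,Q,\varphi$, for each $\zeta$ above and for $\zeta=1$. The rest of the proof is deterministic on this event.

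Let $\varphi$ be supported in $K_{2\rho}$. By (8) and (9), $E_n\varphi^2\ge c\int\varphi^2-C\delta\|\varphi\|_h^2$. By the Fourier transform, $\|\varphi\|_h^2\le C\int(\varphi^2+h^{2s}\|\nabla^s\varphi\|^2)$. Since $\delta\to0$ uniformly,

$$\mathcal B(\varphi,\varphi)\ge c\|\varphi\|_h^2. \tag{10}$$

The derivatives of $u$ up to order $s$ are bounded on $K_{2\rho}$, and $\int_Q\|\nabla^j\varphi\|\le h^{m-j}|\varphi|_Q$. Thus (6) and (9) give

$$|\mathcal B(g,\varphi)|\le C(h^s+\delta)h^m\sum_Q|\varphi|_Q. \tag{11}$$

**Localization.** Fix a smooth $\chi$ that equals one on $K_\rho$ and is supported in $K_{2\rho}$. For $x_0\in K$ and $0<\kappa\le1$, set

$$\omega(x)=\exp\Bigl(-\kappa\sqrt{1+\|x-x_0\|^2/h^2}\Bigr),\qquad z=\omega\chi g .$$

Then $\|\nabla^j\omega^{\pm1}\|\le C\kappa h^{-j}\omega^{\pm1}$ for $1\le j\le s$. Since $z^2=g\cdot\chi\omega z$,

$$\mathcal B(z,z)=\mathcal B(g,\chi\omega z)+\varepsilon\{a(z,z)-a(\omega^{-1}z,\omega z)\}+\varepsilon\{a(\chi g,\omega z)-a(g,\chi\omega z)\}.$$

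By Leibniz's rule, the second term is at most $C\kappa\|z\|_h^2$. Fix $\kappa$ so small that this is at most half the lower bound in (10).

We have $\sum_Q\sup_Q\omega^2\le C$ and $|\chi\omega z|_Q\le C(\sup_Q\omega)|z|_Q$. By (11) and the Cauchy–Schwarz inequality, the first term is at most $C(h^s+\delta)h^{m/2}\|z\|_h$.

The integrand of the third term vanishes outside $K_{2\rho}\setminus K_\rho$, and on that set $\omega\le e^{-\kappa\rho/h}$. By (7), this term is at most $Ce^{-\kappa\rho/h}h^{-3s}\|z\|_h\le Ch^{s+m/2}\|z\|_h$.

It follows that $\|z\|_h\le C(h^s+\delta)h^{m/2}$. Finally $\nabla z(x_0)=e^{-\kappa}\nabla g(x_0)$, so (8) gives $h\|\nabla g(x_0)\|\le C(h^s+\delta)$. ∎

## Appendix B. Proof of Theorem 3

Call a subspace *dominant* for a symmetric matrix if it is the sum of all eigenspaces with eigenvalue above some threshold. We first treat an idealized model in which the gradient directions are constant on each side of a hyperplane.

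**Lemma 7.** *Let $v$ be a measurable vector field with $v(X)\neq0$ almost surely, and let $2\le L<m$ and $\gamma<1/\sqrt2$. There are a subspace $F$ of dimension $L-2$, a plane $U\perp F$, unit vectors $e,e'\in U$, and a half-space $A=\{x:\xi^Tx>a\}$ with $0\ne\xi\in F+U$, with the following properties. Almost surely $v(X)$ lies in neither $F+\mathbb Re$ nor $F+\mathbb Re'$. If $Q_e(x)$ projects onto $F+\operatorname{span}\{e,v(x)\}$, then*

$$P_0=E[1_{A^c}(X)Q_e(X)+1_A(X)Q_{e'}(X)] \tag{12}$$

*has a dominant subspace $G$ with $\dim G\ge L$ and $\operatorname{dist}(t,G)>\gamma$ for some unit vector $t\in U$.*

*Proof.* Choose $F$ with $\Pr(v(X)\in F)=0$. By Fubini's theorem, almost every $F$ will do. Put $V=F^\perp$ and $\nu=\dim V-1=m-L+1\ge2$.

Call a unit vector $e\in V$ *good* if $\Pr(v(X)\in F+\mathbb Re)=0$. All but countably many are good. Call a plane in $V$ good if all its unit vectors are good. All but countably many planes through a good vector are good.

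For good $e$, write $V_e=V\cap e^\perp$ and

$$Q_e(x)=\Pi_F+ee^T+W_e(x).$$

Almost surely, $W_e(X)$ is the projector onto a line in $V_e$.

*Step 1: the anisotropic case.* Suppose that $E[W_e]$ is not a multiple of $\Pi_{V_e}$ for some good $e$. Take $e'=\xi=e$. The lowest eigenspace of $P_0=\Pi_F+ee^T+E[W_e]$ is a proper subspace of $V_e$. Let $G$ be its orthogonal complement, let $t$ be a unit vector in it, and put $U=\operatorname{span}\{e,t\}$. Then $\dim G\ge L$ and $\operatorname{dist}(t,G)=1$, as required.

We may therefore assume that $E[W_e]=\Pi_{V_e}/\nu$ for every good $e$.

*Step 2: a half-space on which isotropy fails.* For a half-space $A$, define

$$D_e=E\bigl[1_A(X)\bigl(W_e(X)-\Pi_{V_e}/\nu\bigr)\bigr].$$

This is a symmetric operator on $V_e$ with trace zero, and $D_{-e}=D_e$.

Suppose $\Pi_V\xi$ is a nonzero multiple of a good vector $e_0$. Let $U$ be a good plane with orthonormal basis $e_0,t_0$. Let $R_\theta$ rotate $U$ by the angle $\theta$ and fix $U^\perp$. Put $e_\theta=R_\theta e_0$ and

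$$\Delta(\theta)=R_\theta^TD_{e_\theta}R_\theta .$$

This is a traceless operator on $V_{e_0}$, continuous in $\theta$ by dominated convergence. We claim that $\Delta$ is nonconstant for some such $A$ and $U$.

Suppose it is always constant. On $V_{e_0}$, the map $R_\pi$ is the reflection along $t_0$. The equality $\Delta(\pi)=\Delta(0)$ says that $D_{e_0}$ commutes with this reflection, so $t_0$ is an eigenvector of $D_{e_0}$. This holds for a dense set of unit vectors $t_0\in V_{e_0}$. Hence $D_{e_0}$ is scalar on $V_{e_0}$, and so it is zero. By constancy, $D_e=0$ on every good plane through $e_0$.

Now fix a good $e$. For almost every $\xi$, the span of $e$ and $\Pi_V\xi$ is a good plane. For these $\xi$ and all $a$,

$$E\bigl[1_{\xi^TX>a}\bigl(W_e(X)-\Pi_{V_e}/\nu\bigr)\bigr]=0 .$$

The Fourier transform of $p\,(W_e-\Pi_{V_e}/\nu)$ therefore vanishes almost everywhere, so $W_e(X)=\Pi_{V_e}/\nu$ almost surely. The two sides have ranks $1$ and $\nu\ge2$. This contradiction proves the claim.

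*Step 3: two opposite perturbations.* Fix $A$ and $U$ with $\Delta$ nonconstant. Take an interval at whose ends $\Delta$ differs, and divide it into $j$ equal parts of length $\phi_j$. One part $[\theta_j,\theta_j+\phi_j]$ satisfies

$$\tau_j:=\|\Delta(\theta_j+\phi_j)-\Delta(\theta_j)\|\ge c\phi_j ,$$

and $\tau_j\to0$ by uniform continuity. Along a subsequence, this increment divided by $\tau_j$ tends to a nonzero traceless symmetric operator $Z$ on $V_{e_0}$.

Put $e=e_{\theta_j}$ and $e'=e_{\theta_j+\phi_j}$. Let $P_j^+$ be the matrix (12), and let $P_j^-$ be the same matrix with $e$ and $e'$ exchanged. With $\beta_+=\Pr(X\in A)$ and $\beta_-=1-\beta_+$,

$$P_j^\pm=\Pi_F+\tfrac1\nu\Pi_V+\bigl(1-\tfrac1\nu\bigr)\{(1-\beta_\pm)ee^T+\beta_\pm e'e'^T\}\pm(D_{e'}-D_e).$$

Write $\Pi_0=\Pi_{V_{e_0}}$. Since $\Pi_0R_\phi\Pi_0=\Pi_0+O(\phi^2)$ and $\Pi_0e_\phi=O(\phi)$, we obtain

$$R_{\theta_j}^TP_j^\pm R_{\theta_j}=(I-\Pi_0)+\tfrac1\nu\Pi_0+\tau_jH_j^\pm,\qquad H_j^\pm=O(1),\quad\Pi_0H_j^\pm\Pi_0\to\pm Z .$$

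Let $N^\pm$ be the top eigenspace of $\pm Z$. As $1/\nu<1$, first-order perturbation of a multiple eigenvalue [8, Ch. II] applies. The lowest $\nu$ eigenvalues are $1/\nu+\tau_j(\mu+o(1))$, where $\mu$ runs over the eigenvalues of $\pm Z$, and the corresponding spectral projectors converge. The rotated matrix thus has a dominant subspace converging to $F+\mathbb Re_0+N^\pm$, which has dimension at least $L$.

Because $Z$ is nonzero and traceless, $N^+\perp N^-$. For one of the signs, therefore, $\|\Pi_{N^\pm}t_0\|^2\le1/2$, and $t_0$ is at distance at least $1/\sqrt2$ from the limiting subspace. Take that sign, a large $j$, and $t=R_{\theta_j}t_0$. ∎

*Proof of Theorem 3.* Apply Lemma 7 with $v=\nabla p$, and put $S_0=F+U$.

We first choose $S$. Any $L$-dimensional subspace $G'\subset G$ satisfies $\|\Pi_{G'}-\Pi_{S_0}\|>\gamma$. Hence some unit vector $y\in G$ has $\operatorname{dist}(y,S_0)>\gamma$. Since $L\le d<m$, there is a $d$-dimensional $S\supset S_0$ orthogonal to $y-\Pi_{S_0}y$. Then $t\in S$ and $\operatorname{dist}(y,S)>\gamma$.

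Every symmetric $P$ close enough to $P_0$ has a dominant subspace $G_P$ close to $G$. A span $S'$ of $d$ leading eigenvectors of $P$ either lies in $G_P$ or contains it. In the first case $\operatorname{dist}(t,S')>\gamma$. In the second, $S'$ contains a unit vector close to $y$, at distance more than $\gamma$ from $S$. So there is $\eta>0$ such that

$$\|P-P_0\|\le3\eta\quad\Longrightarrow\quad\|\Pi_{S'}-\Pi_S\|>\gamma. \tag{13}$$

It remains to construct the model. Choose a compact $K\subset\Omega$ of probability above $1-\eta$, disjoint from $\partial A$, on which $\nabla p$ lies in neither $F+\mathbb Re$ nor $F+\mathbb Re'$. Let $q_L=0$, and let $q_1,\dots,q_{L-2}$ be linear functions whose gradients form a basis of $F$. For a suitable smooth step function $\psi$, the function

$$e^Tx+\psi(\xi^Tx)(e'-e)^Tx$$

has gradient $e$ on $K\setminus A$ and $e'$ on $K\cap A$, and it depends only on $\Pi_Sx$.

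Let $q_{L-1}$ be a polynomial in $\Pi_Sx$ that approximates this function in $C^1$ on a ball containing $K$. By adding a small multiple of $\|\Pi_Sx\|^2$, we can make its Hessian nonsingular on $S$ at a point of $\Omega$. Its gradients then span $S$.

In the logistic model, $\nabla f_1,\dots,\nabla f_{L-1}$ and $\nabla q_1,\dots,\nabla q_{L-1}$ span the same space at each point, so (R) holds. If the approximation is close enough, the space (3) has dimension $L$ on $K$, and $\Pi_*$ is within $\eta$ of $1_{A^c}Q_e+1_AQ_{e'}$ there.

Two orthogonal projectors differ by at most one in norm. By (4) and the law of large numbers, $\sup_{\mathcal T_n}\|\widehat P_n-P_0\|\le2\eta+o_p(1)$. Now apply (13). ∎

## Appendix C. Proof of Theorem 6

By rescaling, assume that $X$ lies in the unit ball $\mathbb B$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{C^1}$ refer to $\mathbb B$. Put $\|g\|_2^2=Eg(X)^2$ and $\|g\|_\varepsilon^2=\|g\|_2^2+\varepsilon\|g\|_{\mathcal H}^2$. All estimates are uniform in $(\sigma,\varepsilon)$.

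**Polynomial approximation.** By the reproducing property, derivatives of order $j$ of $g\in\mathcal H$ in unit directions are bounded by $\sigma^{-j}\sqrt{(2j-1)!!}\,\|g\|_{\mathcal H}$. The Taylor polynomial $g_N$ of degree $N$ therefore satisfies

$$\|g-g_N\|_{C^1}\le(C/N)^{N/2}\|g\|_{\mathcal H}. \tag{14}$$

For polynomials $q$ of degree at most $N$ we use two classical inequalities. The first is $\|q\|_\infty\le(4m|\mathbb B|/|D|)^N\sup_D|q|$ for any $D\subset\mathbb B$ of positive measure [2]. The second is $\|\nabla q\|_\infty\le N^2\|q\|_\infty$ [9]. Since $X$ has a density, the first shows that for each $\delta>0$ there is $c_\delta>0$ with

$$\Pr\bigl(|q(X)|<c_\delta^N\|q\|_\infty\bigr)\le\delta. \tag{15}$$

Taking $\delta=1/2$ and using the second gives

$$\|q\|_{C^1}\le C^N\|q\|_2. \tag{16}$$

Set $N=\lceil(4\alpha+6)\log n/\log\log n\rceil$, so that $C^N=n^{o(1)}$. For large $n$ and all $g\in\mathcal H$, (14) and (16) yield

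$$\|g-g_N\|_{C^1}\le n^{-2}\varepsilon\|g\|_\varepsilon,\qquad\|g\|_{C^1}\le n^{o(1)}\|g\|_\varepsilon. \tag{17}$$

**Sampling error.** Let $\zeta$ be $1$ or a class indicator, and put $u=E[\zeta\mid X]$. Let $\hat u$ and $u_\varepsilon$ be the sample and population ridge fits to $\zeta$. The population normal equation gives $\|u_\varepsilon\|_\varepsilon\le1$ and $\varepsilon u_\varepsilon=T(u-u_\varepsilon)$ on $\mathbb R^m$, where $Tg(x)=E[k(x,X)g(X)]$.

For $\zeta=1$, write $r=1-u_\varepsilon$ and $R=\|r\|_\infty$. Then

$$Tr+\varepsilon r=\varepsilon, \tag{18}$$

so $R\ge\varepsilon/2$. By (17), $r$ is within $2n^{-2}R$ in $C^1$ of a polynomial of degree at most $N$.

Expansion in an orthonormal basis shows that $E\sup_q|(E_n-E)[\zeta q]|^2\le(2N+1)^m/n$, where $q$ ranges over polynomials of degree at most $2N$ with $\|q\|_2\le1$. With probability tending to one, therefore,

$$|(E_n-E)[\zeta q]|\le n^{-1/3}\|q\|_\infty$$

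for all polynomials of degree at most $2N$ and each choice of $\zeta$.

For $g=\hat u-u_\varepsilon$, subtracting the two normal equations gives

$$\|g\|_\varepsilon^2=(E_n-E)[(\zeta-u_\varepsilon-g)g].$$

Replace $u_\varepsilon$ and $g$ by their Taylor polynomials and use (17). For $\zeta=1$, the right side is at most $n^{-1/3+o(1)}(R+\|g\|_\varepsilon)\|g\|_\varepsilon$. For a class indicator, the same bound holds with $1$ in place of $R$. Using (17) once more,

$$\|\varepsilon\hat w-r\|_{C^1}\le n^{-1/3+o(1)}R,\qquad\|\hat f_l-f_{l,\varepsilon}\|_{C^1}\le n^{-1/3+o(1)}. \tag{19}$$

Symmetry has not been used so far.

**Population gradients.** By uniqueness of the ridge fits, $r$ is radial and $f_{1,\varepsilon}$ is invariant under the orthogonal groups of $S$ and $S^\perp$. For almost every $x$, the vector $\nabla r(x)$ is thus parallel to $x$, and

$$\nabla f_{1,\varepsilon}(x)\in V(x):=\operatorname{span}\{\Pi_Sx,\Pi_{S^\perp}x\}.$$

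We need lower bounds on $\nabla r$ and on the nonradial part of $\nabla f_{1,\varepsilon}$.

The function $T1$ is positive, analytic, and vanishes at infinity, so it is not constant on $\mathbb B$. By continuity in $\sigma$, its oscillation on $\mathbb B$ is at least $c$. Rewrite (18) as

$$r(0)(T1+\varepsilon)=\varepsilon-(T+\varepsilon)(r-r(0)).$$

Taking oscillations gives $c|r(0)|\le4\|\nabla r\|_\infty$. Since $R\le|r(0)|+\|\nabla r\|_\infty$ and $r$ is radial,

$$\|\partial_1r\|_\infty=\|\nabla r\|_\infty\ge cR. \tag{20}$$

On a sphere of radius $t$, the variable $\|\Pi_Sx\|$ has positive density on $(0,t)$. If $f_1$ were almost surely radial, it would therefore be almost surely constant. Hence there is a skew-symmetric $W$ with $f_1\circ e^W\ne f_1$ in $L^2(p)$.

On $L^2(p)$, the operator $T$ is positive and injective, has norm at most one, and commutes with rotations. As $f_{1,\varepsilon}=T(T+\varepsilon)^{-1}f_1$ and $\varepsilon\le1$, integration along the rotation gives

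$$\|(Wx)^T\nabla f_{1,\varepsilon}\|_\infty\ge\|f_{1,\varepsilon}\circ e^W-f_{1,\varepsilon}\|_2\ge\tfrac12\|T(f_1\circ e^W-f_1)\|_2\ge c. \tag{21}$$

**Local projectors.** Fix $\delta>0$. Apply (15) to the polynomial approximations of the functions in (20) and (21). Outside a set of probability at most $2\delta$,

$$\|\nabla r(x)\|\ge n^{-o(1)}R,\qquad|(Wx)^T\nabla f_{1,\varepsilon}(x)|\ge n^{-o(1)}.$$

The exceptional set is a union of two sets $\{|q|<t\}$ with $\deg q\le N$. Such unions have VC dimension $O(N^m)=n^{o(1)}$. The exceptional set therefore contains at most a fraction $2\delta+o_p(1)$ of the sample, uniformly in the tuning.

At the remaining sample points, (19) shows that the direction of $\nabla\hat w(x)$ is within $n^{-1/3+o(1)}$ of $\pm x/\|x\|$. Also, $\nabla\hat f_1(x)$ is within $n^{-1/3+o(1)}$ of $\nabla f_{1,\varepsilon}(x)\in V(x)$. The latter vector has length at most $n^{o(1)}$. Since $Wx\perp x$, its component orthogonal to $x$ has length at least $n^{-o(1)}$.

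By (2), $\|\widehat\Pi(x)-\Pi_{V(x)}\|\le n^{-1/3+o(1)}$ at these points. Since $E[\Pi_{V(X)}]$ equals the matrix (5) and $\delta$ is arbitrary, the theorem follows. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* (i) For a unit vector $y\in S$, the analytic function $\sum_l(y^T\nabla f_l)^2$ is not identically zero, so it vanishes only on a null set. Each new sample point therefore almost surely enlarges the span of the gradients, until this span is $S$. For $b\ge d$, the matrix $\sum_{i\in T}M(X_i)$ has range $S$ almost surely.

Given $\delta>0$, choose a compact $K\subset\Omega$ and $\tau>0$ such that, with probability above $1-\delta$, a block lies in $K$ and the $d$-th eigenvalue of this matrix is at least $\tau$. On such blocks, Theorem 1 gives $\widehat\Pi_T\to\Pi_S$ uniformly. The law of large numbers proves (i).

(ii) Let $y_0$ be a unit normal to $S$. Here $\nabla f_1(x)$ is a nonzero multiple of $\Pi_Sx$, and $\nabla(1/p)(x)$ is a nonzero multiple of $x$. For almost every block $(x_1,\dots,x_b)$, the $b+1$ vectors

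$$\nabla f_1(x_1),\dots,\nabla f_1(x_b),\ \nabla(1/p)(x_1)$$

are independent, and their span contains $y_0$ and every $\nabla(1/p)(x_i)$. Restrict attention to a compact set of such blocks.

As $\Gamma$ is nonsingular, the quadratic form of $\sum_i\widehat M_n(x_i)$ lies between constant multiples of

$$\sum_{i\le b}\bigl\{(y^T\nabla\hat f_1(x_i))^2+\varepsilon^2(y^T\nabla\hat w(x_i))^2\bigr\}. \tag{22}$$

By Theorem 1, this is $o(\varepsilon^2)$ for unit vectors $y$ orthogonal to the estimates of the $b+1$ vectors above. The $(b+2)$-th eigenvalue is thus $o(\varepsilon^2)$, and so is the $(d+1)$-th, since $b<d$.

Every unit vector $y$ in the kernel of $\widehat\Pi_T$ consequently makes (22) $o(\varepsilon^2)$. It is asymptotically orthogonal to all $b+1$ vectors, and hence to $y_0$. Averaging over blocks and enlarging the compact set gives $y_0^T\widehat P_ny_0\to1$.

Let $\hat y$ be a unit normal to $\widehat S_n$. We have $\widehat P_n\preceq I$, and its least eigenvalue is at most $d/m=1-1/m$. Hence

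$$(\hat y^Ty_0)^2\le m\,y_0^T(I-\widehat P_n)y_0\to0,$$

which proves (ii). ∎

*Proof of Proposition 5.* The range of $E[M(X)]$ is $S$ by (R) and the nonsingularity of $\Gamma$.

For the Matérn kernel, multiply $f_l$ by a cutoff equal to one on $\Omega$, so that $f_l\in\mathcal H$. The normal equation gives

$$\|\hat f_l\|_{\mathcal H}\le\|f_l\|_{\mathcal H}+\varepsilon_n^{-1}\bigl\|E_n[(1_{Y=l}-f_l(X))k(\cdot,X)]\bigr\|_{\mathcal H}=O_p(1).$$

Thus $\sup_x\|\nabla\hat f_l(x)\|=O_p(1)$. Together with Theorem 1 on compact sets of probability close to one, this proves the convergence.

For the Gaussian kernel, (19) reduces the claim to $\|f_{l,\varepsilon}-f_l\|_{C^1}\to0$. By the Fourier formula for the norm, $f_l(x)e^{-\tau\|x\|^2}$ has squared $\mathcal H$-norm at most $C\tau^{-C}$ for small $\tau$. Comparing the population ridge objective at this function gives

$$\|f_{l,\varepsilon}-f_l\|_2^2\le C(\tau^2+\varepsilon\tau^{-C}),$$

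so $\|f_{l,\varepsilon}-f_l\|_2\le C\varepsilon^c$ for a suitable $\tau$. Apply (14) and (16) with $N=\lceil4\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ and $\|f_{l,\varepsilon}\|_{\mathcal H}\le\varepsilon^{-1/2}$. This gives $\|f_{l,\varepsilon}-f_l\|_{C^1}\le\varepsilon^{-o(1)}(\varepsilon^c+\varepsilon)\to0$. ∎
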